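# Hidden Volatility: Sharp Limits to the Separation of Tail Shape and Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evidence that the tail of a return series changes shape often rests on a fitted volatility model. We determine what can be learned without one. In $X_t=\sigma_t\varepsilon_t$, the only dynamic restriction is $\sigma_{t+1}\le L_t\max(\sigma_t,|X_t|)$, where the shocks $L_t$ are independent copies of a given variable $L$ with all moments. Volatility may fall abruptly, and $\sigma_t$ and $\varepsilon_t$ obey mild marginal bounds. The largest volatility that past returns can fail to reveal has $q$-th moment $\prod_{j\le q}EL^j$, up to scale. Three sharp results follow. An unbounded innovation with all moments, unimodal at zero, has an identified tail if and only if its log-moments outgrow the logarithm of this product. For bounded shocks, the boundary is the lognormal tail. When $\log EL^\theta\sim b\theta^a$, detecting that the extreme value index of normal–Pareto innovations has halved from $\gamma$ takes $(EL^{1/\gamma})^{(1+o(1))/\gamma}$ observations as $\gamma\to0$. Under the same condition, and for exact Pareto tails, we find the minimax rate for a smooth index path. Unknown volatility costs a factor $\exp\{(c+o(1))(\log n)^{a/(a+1)}\}$, with an explicit $c$.

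## 1 Introduction

A large loss can come from a large innovation or from a high volatility. The first explanation concerns the shape of the tail and the second its scale. They imply different extrapolations beyond the sample, and the choice between them has been debated at least since Clark (1973).

Li and Peng (2026) raise the issue for time-varying tails. They estimate the path of the extreme value index of a locally stationary series by a method designed to ignore smooth changes of scale. For S&P 500 losses, they do not reject a constant index. After GARCH filtering they do, and they attribute the rejection to the shape of the innovations. The residuals, however, also contain whatever volatility the filter has missed. How much volatility can every filter miss, and what does that leave of inference on the shape?

We study this question under a growth restriction alone. Tomorrow's volatility is at most a shock $L$ times the larger of today's volatility and today's absolute return. A constant $L$ covers GARCH-type recursions with freely changing bounded coefficients. A Gaussian upper tail for $\log L$ covers lognormal stochastic volatility with a floor. We assume neither stationarity nor mixing.

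There are four main results. First, we find the tail of the volatility that cannot be seen. It is governed by

$$
\Sigma=\min_{j\ge1}\frac{L_1\cdots L_j}{U_j},\tag{1.1}
$$

where the $L_j$ are copies of $L$, the $U_j$ are uniform on $(0,1)$, and all are independent. A discounted running maximum of past returns understates volatility by at most a constant times $\Sigma$, apart from a truncation error. Conversely, for unimodal innovations, a stationary volatility with the moments of $\Sigma$, up to scale, can produce returns that are exactly i.i.d.

Second, we locate the boundary of identification. Power indices are always identified. Among unimodal tails $\exp\{-c(\log x)^\tau\}$, identification holds exactly for $\tau<2$ under bounded shocks, and exactly for $\tau<3/2$ under Gaussian log-shocks.

Third, we show that i.i.d. normal innovations can imitate independent data with a prescribed time-varying index, with an explicit finite-sample error. When $\log EL^\theta\sim b\theta^a$, this imitation is optimal for small indices. For a constant $L$, a halving of the index $\gamma$ in a normal–Pareto family becomes detectable at the sample size $L^{(1+o(1))/\gamma^2}$. With observed volatility, any $n\gg\gamma^{-2}$ is enough.

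Fourth, under the same condition on $L$, we obtain the minimax rate for a smooth index path with exact Pareto tails. Unknown volatility costs more than any power of $\log n$ and less than any power of $n$. We determine the leading constant in the exponent.

Three lines of earlier work are closest. Residual-based tail inference (McNeil and Frey, 2000; Hill, 2015; Girard, Stupfler and Usseglio-Carleve, 2021) starts from a model that allows the innovations to be recovered. Work on unfiltered data takes the observations to be independent (Einmahl, de Haan and Zhou, 2016; de Haan and Zhou, 2021), or takes volatility to be lighter-tailed than the innovations (Kulik and Soulier, 2011; Betken, Giraudo and Kulik, 2020). Finally, LeBaron (2001) shows by simulation that stochastic volatility can resemble a power law, Heyde and Kou (2004) document how hard it is to tell tails apart, and Sorokin (2011) shows that volatility recursions can be non-invertible. We know of no earlier matching upper and lower bounds of the kind given here.

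Several ideas in the proofs are borrowed. The hiding construction is a version of the posterior matching principle of Shayevitz and Feder (2011), which makes the outputs of a channel with feedback independent. Our contribution is to find how much it can hide under a growth restriction. Berkes, Horváth and Kokoszka (2003) use small-ball bounds to control ratios of GARCH variances. The behavior of the lognormal law under length biasing is classical (Pakes, 1996). The estimation lower bound combines a two-point argument in the manner of Hall and Welsh (1984) with an identity of Gaver and Lewis (1980).

Section 2 gives an example, and Section 3 states the assumptions. Section 4 describes hidden volatility. Sections 5, 6 and 7 treat identification, testing and estimation, and Section 8 closes with the limits of the results. The Appendix contains the proofs.

## 2 A motivating example

Call a variable *unimodal* if it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. By Khintchine's theorem (Feller, 1971, Section V.9), such a variable has the law of $UB$, with $U$ uniform on $(0,1)$ and independent of $B$. Write i.i.d. standard normal innovations in this way, $\varepsilon_t=U_tB_t$.

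Fix a constant $L>1$. Let $\log\sigma_1\sim N(0,\log L)$, and draw independent variables $W_t$ with $\log W_t\sim N(-\log L,\log L)$. Set

$$
\sigma_{t+1}=\begin{cases}LW_t,&W_t\le\sigma_tU_t,\\ L\sigma_t,&W_t>\sigma_tU_t.\end{cases}
$$

Volatility never grows by more than the factor $L$. It climbs while the innovations happen to be small, and it tends to be reset when a return would expose it.

The proof of Theorem 4.2 shows that the returns $X_t=\sigma_t\varepsilon_t$ are exactly i.i.d., with Clark's lognormal–normal law. The data therefore have two descriptions. One has normal innovations and persistent volatility, and the other has constant volatility and a lognormal-type tail. No sample size separates them.

The tail of $\sigma_t$ is much heavier than that of the shock, which here is a constant. The next sections show that this amplification is the largest possible, and they compute it for a general shock.

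## 3 A framework for unknown volatility

Fix a random variable $L\ge1$ with $P(L>1)>0$ and $M(\theta)=EL^\theta<\infty$ for all $\theta$. We observe $X_t=\sigma_t\varepsilon_t$ for $t\ge1$. For some filtration $(\mathcal F_t)$, the volatility $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable. The innovation $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and its law may depend on $t$.

**Assumption 3.1 (Growth of volatility).** For every $t$,

$$
\sigma_{t+1}\le L_t\max(\sigma_t,|X_t|),
$$

where $L_t$ is $\mathcal F_t$-measurable, has the law of $L$, and is independent of $(\mathcal F_{t-1},\varepsilon_t)$.

**Assumption 3.2 (Marginal bounds).** Each $\varepsilon_t$ has a continuous distribution. There is $C_0\ge2$ such that, for all $t$ and all $x,y>0$,

$$
P(|\varepsilon_t|\le x)\le C_0x,\qquad P(\log|\varepsilon_t|>y)\le C_0e^{-y/C_0},\qquad P(|\log\sigma_t|>y)\le C_0e^{-y/C_0}.
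$$

A model is *admissible* if it satisfies both assumptions. Volatility may have a heavier tail than the innovations. The explicit rates use one more condition.

**Assumption 3.3 (Regular shocks).** $\log M(\theta)\sim b\theta^a$ as $\theta\to\infty$, for some $a\ge1$ and $b>0$.

**Example 3.1 (GARCH-type dynamics).** Let $\sigma_{t+1}^2=\omega_t+\alpha_tX_t^2+\beta_t\sigma_t^2$, with $\mathcal F_t$-measurable coefficients. Suppose that $0<\underline\omega\le\omega_t\le\bar\omega$, $0\le\alpha_t\le\bar\alpha$, $0\le\beta_t\le\bar\beta$ and $\sigma_1^2\ge\underline\omega$. This allows drift, breaks, regime switching and GJR leverage. Assumption 3.1 holds with any constant $L>1$ such that $L^2\ge\bar\omega/\underline\omega+\bar\alpha+\bar\beta$. Then $a=1$ and $b=\log L$. The bound on $\log\sigma_t$ holds if some positive moment of $\sigma_t$ is bounded in $t$.

**Example 3.2 (Stochastic volatility).** Let $v_{t+1}=\varphi v_t+\eta_t$ be stationary, with $0\le\varphi<1$ and i.i.d. $N(0,s^2)$ shocks independent of the innovations. Put $\sigma_t=\max(1,e^{v_t})$. Assumption 3.1 holds with $L_t=\max(1,e^{\eta_t})$. Then $a=2$ and $b=s^2/2$.

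Throughout, $\|Z\|_q=(E|Z|^q)^{1/q}$, and $Y\preceq Z$ means that $Y$ is stochastically smaller than $Z$. The letter $\mathcal E$ denotes standard exponential variables. In statements about laws, the factors of a product are independent.

## 4 Hidden volatility

Let $\Sigma_k$ be the minimum in (1.1) restricted to $j\le k$. For integers $q\ge1$, put

$$
\Pi_q=\{M(1)M(2)\cdots M(q)\}^{1/q}.
$$

**Proposition 4.1 (The law of $\Sigma$).** We have $P(\Sigma_k\ne\Sigma)\le M(-1)^k$ and

$$
\Pi_q^q\le E\Sigma^q\le E\Sigma_{q+1}^q\le(2+E\log L)\,q\,\Pi_q^q.\tag{4.1}
$$

Under Assumption 3.3, as $y\to\infty$,

$$
-\log P(\Sigma>e^y)\sim\frac{a}{a+1}\,b^{-1/a}y^{1+1/a}.\tag{4.2}
$$

The right side of (4.2) is $y^2/(2\log L)$ in Example 3.1 and $2\sqrt2\,y^{3/2}/(3s)$ in Example 3.2.

### 4.1 What past returns reveal

For an integer $k\ge2$, define the filter

$$
s_1=0,\qquad s_{t+1}=\max(e^{-1/k}s_t,|X_t|).\tag{4.3}
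$$

For $t\ge2$, write $V_t=\sigma_t/s_t$ for the filter error and $R_t=X_t/s_t=V_t\varepsilon_t$ for the residual. The residual is observable.

**Theorem 4.1 (Upper bound).** In every admissible model there are uniform variables $U_t$, such that all the $U_t$ and $L_t$ are independent and, for $t>k$,

$$
V_t\le eC_0S_t,\qquad S_t=\min_{1\le j\le k}\frac{L_{t-1}\cdots L_{t-j}}{U_{t-j}}.
$$

In particular, $V_t\preceq eC_0\Sigma_k$.

### 4.2 What past returns can conceal

For a positive variable $Y$ with $EY^{-1}<\infty$, let $Y^\circ$ have the law $y^{-1}P(Y\in dy)/EY^{-1}$.

**Theorem 4.2 (Lower bound).**

(i) Suppose that $Y_{t+1}\preceq LY_t^\circ$ for all $t$, and prescribe any unimodal laws for the innovations. Then there is a model satisfying Assumption 3.1, with $\sigma_{t+1}\le L_t\sigma_t$, in which $\sigma_t$ has the law of $Y_t$ and is independent of $(X_1,\dots,X_{t-1})$. The $X_t$ are independent, with the laws of $Y_t\varepsilon_t$. If the prescribed laws do not depend on $t$, the model is stationary.

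(ii) For every $\iota\in(0,1]$, the relation $Y\preceq LY^\circ$ holds for the variable $Y\ge1$ with

$$
P(Y>x)=\tfrac12\,x^{-\iota}P(\Sigma>4x/\iota),\qquad x\ge1.\tag{4.4}
$$

(iii) The relation also holds for some $Y\ge1$ with $EY<\infty$ and $\|Y\|_q\ge c\,\Pi_q$ for all integers $q\ge1$. Here $c>0$ depends only on the law of $L$.

**Remark 4.1.** In these models, past returns carry no information about current volatility. Thus the fixed filter (4.3) is optimal in the worst case. Its error has $q$-norm of order at most $\Pi_q$ when $k>q$, and a volatility of that order can be entirely unpredictable.

## 5 Identification of the tail

Call $\varepsilon$ and $\varepsilon'$ *confounded* if two admissible models, with i.i.d. innovations distributed as $\varepsilon$ and $\varepsilon'$ respectively, give the same law to $(X_t)_{t\ge1}$. The constant $C_0$ may depend on the models.

**Theorem 5.1 (The extent of confounding).**

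(i) If $\varepsilon$ and $\varepsilon'$ are confounded, their absolute moments are finite for the same positive orders. Moreover, for some $C$ and all integers $q\ge2$,

$$
\|\varepsilon'\|_q\le q^C\,\Pi_q\,\|\varepsilon\|_q.
$$

Both statements also hold for the positive parts.

(ii) Every unimodal $\varepsilon$ that meets the innovation bounds of Assumption 3.2 is confounded with some $\varepsilon'$ such that

$$
\|\varepsilon'\|_q\ge c\,\Pi_q\,\|\varepsilon\|_q\qquad\text{for all integers }q\ge1.
$$

Jensen's inequality gives $\log\Pi_q\ge(q/2)E\log L$, so the factor $q^C$ is of lower order. Part (i) shows that a positive extreme value index is always identified.

Now let $\varepsilon$ be unbounded with all moments finite. Say that its tail is *identified* if $\log\|\varepsilon'\|_q\sim\log\|\varepsilon\|_q$ as $q\to\infty$, for every $\varepsilon'$ confounded with it.

**Corollary 5.1 (The boundary of identification).** Let $\varepsilon$ be as in Theorem 5.1(ii), unbounded and with all moments finite. Its tail is identified if and only if

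$$
\frac{\log E|\varepsilon|^q}{\sum_{j=1}^q\log EL^j}\longrightarrow\infty.
$$

**Remark 5.1.** Suppose that $-\log P(|\varepsilon|>x)\sim c(\log x)^\tau$ with $\tau>1$. Then $\log E|\varepsilon|^q$ is of order $q^{\tau/(\tau-1)}$. Under Assumption 3.3, the criterion becomes $\tau<1+1/a$. Normal and exponential tails are never identified.

## 6 Test for tail stability

Although the index is identified, a very long sample may be needed to see it.

**Theorem 6.1 (Spurious time-varying tails).** Let $\nu\ge1$ and $d\ge0$. Let $\nu_1,\dots,\nu_n\ge\nu$ satisfy $\nu_t-\nu_{t+1}\le d$, and put

$$
x^*=\inf\{x\ge1:\ E\min(L,x)^{\nu+1}<x^{1+d}\}.
$$

Let $\xi$ be unimodal and meet the innovation bounds of Assumption 3.2. There is an admissible model with i.i.d. innovations distributed as $\xi$, in which $(X_1,\dots,X_n)$ is within total variation distance $n(x^*)^{-\nu}$ of the independent sequence $(\xi_te^{\mathcal E_t/\nu_t})_{t\le n}$. For a constant $L$ and $d\le\nu$, this bound equals

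$$
n\,L^{-\nu(\nu+1)/(1+d)}.
$$

**Remark 6.1.** For normal $\xi$, the imitated sequence has extreme value index $1/\nu_t$. Take $n=9179$, as in Li and Peng (2026), together with $L=1.5$, $\nu=5$ and $d=0.01$. The bound is below $0.06$.

Suppose that a 5% test is valid for normal innovations whenever volatility rises by at most one half in a day. Its power is then at most 11% against every such sequence whose index stays below $0.2$ and whose reciprocal index falls by at most $0.01$ per day. This does not show that the finding of Li and Peng is spurious. Their residual path has level $0.21$ but reaches $0.31$, and the appropriate $L$ is an empirical matter.

The imitation is asymptotically the best possible. Consider the normal–Pareto family

$$
\varepsilon_t=\xi_te^{\gamma_t\mathcal E_t},\qquad \xi_t\sim N(0,1),\qquad \gamma_t\in[0,1],\tag{6.1}
$$

with deterministic indices $\gamma_t$. The null hypothesis $H_0$ is that $\gamma_t$ is constant. The alternative $H_1(\gamma)$ is that $\gamma_t\ge\gamma$ throughout one half of the sample, the first or the second, and $\gamma_t\le\gamma/2$ throughout the other. Both hypotheses allow every admissible volatility, with $C_0$ fixed. The *risk* of a test is the sum of its two worst-case error probabilities.

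**Theorem 6.2 (The sample size needed to detect a change).** Suppose Assumption 3.3 holds. Let $\gamma\to0$ and $n=n(\gamma)$, and put

$$
\Lambda=\frac{\gamma\log n}{\log EL^{1/\gamma}}.
$$

If $\limsup\Lambda<1$, the smallest possible risk tends to one. If $\liminf\Lambda>1$, it tends to zero.

**Remark 6.2.** With observed volatility, a comparison of the two half-sample means of $\log|\varepsilon_t|$ succeeds once $n\gamma^2\to\infty$. The critical sample size is instead $\exp\{(1+o(1))\gamma^{-2}\log L\}$ for the shocks of Example 3.1, and $\exp\{(1+o(1))s^2/(2\gamma^3)\}$ for those of Example 3.2. The test that attains it compares two high sample moments of the residuals $R_t$ (Lemma A.3).

## 7 Estimation of the extreme value index

We now fix the range of the index and let $n\to\infty$. We take exact Pareto tails, so that no part of the loss is due to second-order bias.

Fix $0<\underline\gamma<\bar\gamma\le1$, $\beta>0$ and $C_0\ge4/\underline\gamma$. Let $\mathcal P_n$ consist of the admissible models with

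$$
P(\varepsilon_t>x)=c_t\,x^{-1/\gamma(t/n)},\qquad x\ge1,\quad t\le n,
$$

where $c_t\ge1/C_0$, and $\gamma:[0,1]\to[\underline\gamma,\bar\gamma]$ has Hölder norm of order $\beta$ at most $C_0$. Define

$$
r=\frac{\beta}{2\beta+1},\qquad y_n=b^{1/(a+1)}\Big\{\frac{a+1}{a}\,r\log n\Big\}^{a/(a+1)},\qquad \delta_n(\kappa)=n^{-r}\exp\Big(\frac{\kappa\,r\,y_n}{\underline\gamma}\Big).
$$

By (4.2), for all fixed $K,\kappa>0$,

$$
P(\Sigma>Ke^{\kappa y_n})=n^{-r\kappa^{1+1/a}+o(1)}.\tag{7.1}
$$

Given $\kappa>1$, choose $1<\kappa_1<\kappa_2<\kappa$. The estimator is built in three steps.

1. Compute the residuals with $k=\lceil\log^2n\rceil$. Set $x=e^{\kappa_1y_n}$ and $m=\lfloor ne^{-\kappa_2y_n/\underline\gamma}\rfloor$.
2. For $i\le m$, let $\tau_i$ be the first date in the block $I_i=\{t>k:(i-1)/m<t/n\le i/m\}$ with $R_t>x$. Put $Z_i=\min\{\log(R_{\tau_i}/x),k\}$, or $Z_i=0$ if there is no such date.
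3. Divide $\{1,\dots,m\}$ into groups of consecutive indices, of sizes between $m^{2r}$ and $3m^{2r}$. In each group, fit a polynomial in $i/m$ of degree $\lceil\beta\rceil-1$ to the $Z_i$ by least squares. Let $\hat\gamma$ be the resulting piecewise polynomial on $[0,1]$.

**Theorem 7.1 (Minimax rate).** Suppose Assumption 3.3 holds. For every $\kappa>1$,

$$
\sup_{P\in\mathcal P_n}P\Big(\sup_{u\in[0,1]}|\hat\gamma(u)-\gamma(u)|>\delta_n(\kappa)\Big)\to0.
$$

For every $\kappa\in(0,1)$ and $u_0\in[0,1]$,

$$
\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{P\in\mathcal P_n}P\big(|\tilde\gamma-\gamma(u_0)|\ge\delta_n(\kappa)\big)\ge\tfrac12,
$$

where the infimum runs over all estimators.

**Remark 7.1.** With observed volatility, the same construction with $R_t=\varepsilon_t$, $x=1$ and blocks of length $\log^3n$ attains $n^{-r}$ up to logarithms. The exponential factor in $\delta_n$ is therefore the price of unknown volatility. In Example 3.1, $y_n=(2r\log L\,\log n)^{1/2}$. In Example 3.2, $y_n=\frac12(3sr\log n)^{2/3}$.

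## 8 Conclusion

Under a growth restriction on volatility, the separation of shape from scale is governed by the variable $\Sigma$. Its log-moments are, to first order, the partial sums of those of the volatility shock. They determine which tails are identified, how long it takes to detect a change of shape, and how well an index path can be estimated.

The results have three limits. The lower bounds are worst-case statements, and they use a latent volatility that may fall abruptly. A bound on the speed of decline could change them. The test and the estimator require a bound on the law of $L$. Finally, they are built to attain the asymptotic bounds and have not been tuned for practical use.

## A Appendix: proofs

The constants $c,C>0$ may change between occurrences. They depend only on the law of $L$, on $C_0$, and on the fixed parameters of the statement being proved. "With high probability" means with probability tending to one, uniformly over the models considered. We write $z^+=\max(z,0)$.

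### A.1 Auxiliary lemmas

**Lemma A.1 (The filter is often not too large).** There are $k_0$ and $C_1$ such that, in every admissible model, for $k\ge k_0$ and every interval $I$ of dates after $k$,

$$
P\big(\#\{t\in I:V_t\ge k^{-C_1}\}<|I|/k^2\big)\le Ck\,e^{-c|I|/k}.
$$

*Proof.* Put $g_t=\log\max(\sigma_t,|X_t|)$, $G_1=-\infty$ and $G_{t+1}=\max(G_t-1/k,g_t)$. For $t\ge2$,

$$
\log\sigma_{t-1}\le G_t=\max_{1\le j<t}\{g_{t-j}-(j-1)/k\}.
$$

Assumption 3.2 and a union bound give $P(|G_t|>y)\le Cke^{-cy}$.

Since $G_t\ge g_{t-1}$ and $G_t\ge\log s_t$, we have $\log\sigma_t-G_t\le\min(\log L_{t-1},\log V_t)$. Let $\zeta_t=1+\log L_{t-1}+(\log|\varepsilon_t|)^+$. For every $w>0$,

$$
G_{t+1}-G_t+1/k=(g_t-G_t+1/k)^+\le w\,\mathbf 1\{V_t\ge e^{-w}\}+(\zeta_t-w)^+.\tag{A.1}
$$

Indeed, the middle term is always at most $\zeta_t$, and it is at most $(\zeta_t-w)^+$ when $V_t<e^{-w}$.

The $\zeta_t$ are independent, with $Ee^{c\zeta_t}\le C$. Take $w=C_1\log k$, with $C_1$ so large that $Ee^{c(\zeta_t-w)^+}\le1+c/(4k)$. Then $\sum_{t\in I}(\zeta_t-w)^+\le|I|/(2k)$, except with probability $e^{-c|I|/(4k)}$. Also, $G$ falls by at most $|I|/(4k)$ across $I$, except with probability $Cke^{-c|I|/k}$.

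Outside these two events, summing (A.1) over $I$ shows that at least $|I|/(4kw)$ dates have $V_t\ge k^{-C_1}$. This number exceeds $|I|/k^2$ for large $k$. ∎

**Lemma A.2 (Sums and compensators).** Let $D_t\ge0$ be integrable and $\mathcal F_t$-measurable, for $t$ in a finite interval. Put $D=\sum_tD_t$, and let $A=\sum_tE[D_t\mid\mathcal F_{t-1}]$ be its compensator.

(i) $P\{D>K(1+A)\}\le K^{-1}\log(1+EA)$ for every $K>0$.

(ii) If the $D_t$ are indicators, then $P(D<A/2,\ A\ge z)\le e^{-z/8}$ for every $z>0$.

*Proof.* Let $A_t$ be the partial sums of the compensator, which are predictable. Then

$$
E\frac{D}{1+A}\le E\sum_t\frac{D_t}{1+A_t}=E\sum_t\frac{A_t-A_{t-1}}{1+A_t}\le E\log(1+A).
$$

The inequalities of Jensen and Markov give (i). For (ii), successive conditioning gives $E\exp\{-D+(1-e^{-1})A\}\le1$. On the event in question, the exponent is at least $z/8$. ∎

The last lemma uses Proposition 4.1 and Theorem 4.1, whose proofs do not depend on it. Fix $\epsilon\in(0,1)$. For large $\nu$, set

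$$
\theta_1=\lceil\nu\rceil+1,\qquad\theta_2=\lfloor(1+\epsilon)\nu\rfloor-1,\qquad\Delta=\theta_2-\theta_1,\qquad k=\theta_2+1,
$$

$$
x=M(\theta_2)^{1+\epsilon},\qquad N=\lceil x^{(1+\epsilon)\nu}\rceil.
$$

Let $I$ be an interval of $N$ dates after $k$. Put $T(\theta)=\sum_{t\in I}|R_t|^\theta$, and define the event

$$
\mathcal H_\nu=\big\{T(\theta_2)>M(\theta_2)^{(1+\epsilon/2)\Delta}\,T(\theta_1)\big\}.
$$

**Lemma A.3 (A moment test).** Suppose Assumption 3.3 holds, the model is admissible with innovations (6.1), and $\nu\to\infty$. If $\gamma_t\ge1/\nu$ on $I$, then $\mathcal H_\nu$ holds with high probability. If $\gamma_t\le1/\{(1+\epsilon)\nu\}$ on $I$, then it fails with high probability.

*Proof.* We have $c\nu\le\log M(\theta_2)\le\nu^C$ and $\Delta\sim\epsilon\nu$. By Theorem 4.1 and (4.1), every compensator below has mean at most $\exp(\nu^C)$. Lemma A.2(i) therefore bounds each sum by $\nu^C(1+A)$, where $A$ is its compensator, except with probability $\nu^{-2}$. We use this bound $O(\nu)$ times. We also work on the event of Lemma A.1, on which at least $N/k^2$ dates in $I$ have $V_t\ge k^{-C_1}$.

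**Step 1 (heavy innovations).** If $\gamma_t\ge1/\nu$, then

$$
w^\nu P(|\varepsilon_t|>w)=w^{\nu-1/\gamma_t}E\min(w,|\xi_t|)^{1/\gamma_t}
$$

is nondecreasing in $w$. Put $p_t=P(|R_t|>x\mid\mathcal F_{t-1})$. Monotonicity gives $p_t\ge c(xk^{C_1})^{-\nu}$ whenever $V_t\ge k^{-C_1}$. Hence $\sum_Ip_t\ge x^{\epsilon\nu}\nu^{-C\nu}\to\infty$. By Lemma A.2(ii), the number $N_x$ of dates in $I$ with $|R_t|>x$ is at least $\frac12\sum_Ip_t$, with high probability.

Monotonicity also gives $P(|R_t|>w\mid\mathcal F_{t-1})\le(x/w)^\nu p_t$ for $w\le x$. Integrating,

$$
E\big[\min(|R_t|/x,1)^{\theta_1}\mid\mathcal F_{t-1}\big]\le\frac{\theta_1}{\theta_1-\nu}\,p_t\le\theta_1p_t.
$$

Thus $\sum_I\min(|R_t|,x)^{\theta_1}\le\nu^Cx^{\theta_1}N_x$. The terms with $|R_t|>x$ therefore carry at least a fraction $\nu^{-C}$ of $T(\theta_1)$. It follows that $T(\theta_2)\ge\nu^{-C}x^\Delta T(\theta_1)$, which implies $\mathcal H_\nu$ for large $\nu$.

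**Step 2 (moments of the filter error).** Put $\bar V_t=\max(V_t,1)$ and $\Phi(\theta)=\sum_I\bar V_t^\theta$. Assumption 3.1 and (4.3) give

$$
\bar V_{t+1}\le e^{1/k}L_t\max\{1,\min(V_t,1/|\varepsilon_t|)\}.
$$

For $2\le\theta\le k$, the bound $P(1/|\varepsilon_t|>w)\le C_0/w$ yields

$$
E[\bar V_{t+1}^\theta\mid\mathcal F_{t-1}]\le eM(\theta)\Big(1+C_0\int_1^{\bar V_t}\theta w^{\theta-2}\,dw\Big)\le CM(\theta)\bar V_t^{\theta-1}.
$$

At the first date of $I$, Theorem 4.1 gives $\bar V_t\le\nu$ with high probability. Hence $\Phi(\theta)\le\nu^CM(\theta_2)\Phi(\theta-1)$ for all integers $\theta_1<\theta\le\theta_2$, with high probability. Multiplying these inequalities,

$$
\Phi(\theta_2)\le\nu^{C\nu}M(\theta_2)^\Delta\,\Phi(\theta_1).\tag{A.2}
$$

**Step 3 (light innovations).** If $\gamma_t\le1/\{(1+\epsilon)\nu\}$, then $E|\varepsilon_t|^{\theta_2}=E|\xi_t|^{\theta_2}/(1-\gamma_t\theta_2)\le\nu^{C\nu}$. Thus $T(\theta_2)\le\nu^{C\nu}\Phi(\theta_2)$.

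Let $\Phi_0=\sum_IV_t^{\theta_1}$. Lemma A.1 gives $\Phi_0\ge N\nu^{-C\nu}\ge1$, and so $\Phi(\theta_1)\le N+\Phi_0\le\nu^{C\nu}\Phi_0$.

For any $w>0$, the sum $\sum_Iw^{-1}V_t^{\theta_1}\mathbf 1\{|\varepsilon_t|<w\}$ has compensator at most $C_0\Phi_0$. Taking $w=\nu^{-C'}$ with $C'$ large, we get $\sum_IV_t^{\theta_1}\mathbf 1\{|\varepsilon_t|<w\}\le\Phi_0/2$. Hence $T(\theta_1)\ge w^{\theta_1}\Phi_0/2$.

Combining these bounds with (A.2) gives $T(\theta_2)\le\nu^{C\nu}M(\theta_2)^\Delta T(\theta_1)$. Since $M(\theta_2)^{\epsilon\Delta/2}\ge e^{c\nu^2}$, the event $\mathcal H_\nu$ fails for large $\nu$. ∎

### A.2 Proofs of the main results

*Proof of Proposition 4.1.* If $\Sigma_k\ne\Sigma$, some term of (1.1) with $j>k$ is smaller than the first term. This forces $U_1<(L_2\cdots L_{k+1})^{-1}$, which has probability $M(-1)^k$.

Separating the first term of the minimum gives the identities in law

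$$
\Sigma_{k+1}\overset d=L\min(\Sigma_k,1/U),\qquad\Sigma\overset d=L\min(\Sigma,1/U).\tag{A.3}
$$

For $z\ge1$, we have $E\min(z,1/U)=1+\log z$. For $q\ge2$,

$$
z^{q-1}\le E\min(z,1/U)^q=\frac{qz^{q-1}-1}{q-1}\le\frac{q}{q-1}\,z^{q-1}.
$$

Therefore $E\Sigma^q\ge M(q)E\Sigma^{q-1}$ for $q\ge1$, and $E\Sigma_{q+1}^q\le\frac q{q-1}M(q)E\Sigma_q^{q-1}$ for $q\ge2$. Also $E\Sigma_2=M(1)(2+E\log L)$. Induction proves (4.1).

Under Assumption 3.3, (4.1) and monotonicity in $\theta$ give $\log E\Sigma^\theta\sim b\theta^{a+1}/(a+1)$. We use Kasahara's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Theorem 4.12.7). For a variable $T\ge0$ and constants $B>0$ and $p>1$, it states that $\log Ee^{\theta T}\sim B\theta^p$ if and only if $-\log P(T>y)\sim\sup_{\theta>0}(\theta y-B\theta^p)$. Taking $T=\log\Sigma$ gives (4.2). ∎

*Proof of Theorem 4.1.* Let $U_t$ be the distribution function of $|\varepsilon_t|$ evaluated at $|\varepsilon_t|$. It is uniform, and $U_t\le C_0|\varepsilon_t|$. Each of $\varepsilon_1,L_1,\varepsilon_2,L_2,\dots$ is independent of its predecessors, which gives the stated independence.

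For $j\le k$, iterating Assumption 3.1 gives

$$
\sigma_t\le L_{t-1}\cdots L_{t-j}\max(\sigma_{t-j},|X_{t-j}|,\dots,|X_{t-1}|).
$$

Now $\sigma_{t-j}=|X_{t-j}|/|\varepsilon_{t-j}|\le C_0|X_{t-j}|/U_{t-j}$, and $\max_{1\le i\le k}|X_{t-i}|\le es_t$. Divide by $s_t$ and minimize over $j$. ∎

*Proof of Theorem 4.2.*

**Step 1 (part (i)).** Write $\varepsilon_t=U_tB_t$ by Khintchine's theorem. Take $\sigma_1$ with the law of $Y_1$, and $W_t$ with the law of $Y_t^\circ$. Let $\sigma_1$ and all the $U_t,B_t,W_t,L_t$ be independent. Given $\sigma_t$, put

$$
Q_t=\sigma_tU_t,\qquad\sigma_t'=\begin{cases}W_t,&W_t\le Q_t,\\ \sigma_t,&W_t>Q_t.\end{cases}
$$

Then $\sigma_t'\le\sigma_t$. Since $Y_{t+1}\preceq LY_t^\circ$, the quantile coupling provides a Markov kernel that carries the law of $LY_t^\circ$ to that of $Y_{t+1}$ and never moves a point upward. Obtain $\sigma_{t+1}$ by applying this kernel to $L_t\sigma_t'$, with fresh randomness. Let $\mathcal F_t$ be generated by everything drawn up to this step. Assumption 3.1 holds, with $\sigma_{t+1}\le L_t\sigma_t$.

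We show by induction that $\sigma_t$ has the law of $Y_t$ and is independent of $(Q_1,\dots,Q_{t-1})$. Suppose this holds at $t$. Given the earlier $Q$'s, the pair $(\sigma_t,Q_t)$ has the law

$$
P(Y_t\in dy)\,y^{-1}\mathbf 1\{0<z<y\}\,dz.
$$

Given also $Q_t=z$, the variable $\sigma_t$ thus has the law of $Y_t^\circ$ conditioned to exceed $z$. It is retained with probability $P(Y_t^\circ>z)$. Otherwise it is replaced by a copy of $Y_t^\circ$ conditioned not to exceed $z$. The mixture is the law of $Y_t^\circ$, whatever the value of $z$.

Hence $\sigma_t'$ has the law of $Y_t^\circ$ and is independent of $(Q_1,\dots,Q_t)$. This proves the claim at $t+1$. Since $X_t=Q_tB_t$ and the $B_t$ do not enter the recursion, the independence statements follow. With time-invariant laws, $\sigma_t$ is a homogeneous Markov chain started from an invariant law.

**Step 2 (part (ii)).** Put $K=4/\iota$ and $\bar F(x)=P(\Sigma>x)$. By (A.3), $\bar F(x)=E[\bar F(x/L)\min(1,L/x)]$. Define

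$$
\phi(x)=E[Y^{-1};Y>x]\ \ \text{for }x\ge1,\qquad\phi(x)=1\ \ \text{for }x<1.
$$

Since $Y\ge1$, we have $P(Y^\circ>x)\ge\phi(x)$.

For $x,w\ge1$, (4.4) gives $P(Y>wx)\le w^{-\iota}P(Y>x)$. Thus $E[x/Y\mid Y>x]\ge\iota/(1+\iota)\ge2/K$, and $\phi(x)\ge x^{-\iota}\bar F(Kx)/(Kx)$ for $x\ge1$. Treating $L\le x$ and $L>x$ separately, we get

$$
\phi(x/L)\ge x^{-\iota}\bar F(Kx/L)\min\{1,L/(Kx)\},\qquad x\ge1.
$$

Taking expectations,

$$
E\phi(x/L)\ge x^{-\iota}\bar F(Kx)=2P(Y>x),\qquad x\ge1.\tag{A.4}
$$

This implies $Y\preceq LY^\circ$.

**Step 3 (part (iii)).** Choose $l>1$ with $P(L\ge l)>0$. Let $\tilde L=L$ if $L\ge l$ and an independent fair coin shows heads, and let $\tilde L=1$ otherwise. Write $\tilde M(\theta)=E\tilde L^\theta$. For $j\ge0$, we have $\frac12\le\tilde M(-j)\le1$. Also $\tilde M(j)\ge\frac12E[L^j;L\ge l]\ge cM(j)$, with $c=P(L\ge l)/2$.

Let $A_0,A_1,\dots$ be independent, where $A_j$ has the law $x^{-j}P(\tilde L\in dx)/\tilde M(-j)$. Since $P(A_j>1)\le2l^{-j}$, the product $Y=\prod_{j\ge0}A_j$ has finitely many factors different from one.

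Weighting the joint law by $1/Y$ keeps the factors independent and turns the law of $A_j$ into that of $A_{j+1}$. Hence $Y^\circ\overset d=\prod_{j\ge1}A_j$, and $Y\overset d=\tilde LY^\circ\preceq LY^\circ$.

Finally, $EA_j^q=\tilde M(q-j)/\tilde M(-j)$. The product for $EY$ telescopes to at most $2\tilde M(1)$, and

$$
EY^q\ge\prod_{j=0}^{q-1}\tilde M(q-j)\ge c^q\,\Pi_q^q.\qquad∎
$$

*Proof of Theorem 5.1 and Corollary 5.1.* Take $k=\max(q+1,k_0)$, and mark the second model by primes. Apply Lemma A.1 to that model on a long interval. Averaging over the interval gives a date $t>k$ with $P(V_t'\ge k^{-C_1})\ge1/(2k^2)$.

The residual $R_t$ has the same law in both models, and in each the filter error is independent of the innovation. For $0<\theta\le q$, Theorem 4.1 therefore gives

$$
\frac{k^{-C_1\theta}}{2k^2}\,E|\varepsilon'|^\theta\le E|R_t|^\theta\le(eC_0)^\theta\,E\Sigma_{q+1}^\theta\,E|\varepsilon|^\theta.
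$$

The same holds for positive parts. With (4.1) and symmetry between the models, this proves (i).

For (ii), use Theorem 4.2(i) with the variable $Y$ of part (iii). The returns are i.i.d. with the law of $\varepsilon'=Y\varepsilon$, so they also arise from the volatility $\sigma_t'\equiv1$. Both models are admissible, because $Y\ge1$ and $EY<\infty$. Moreover, $\|\varepsilon'\|_q=\|Y\|_q\|\varepsilon\|_q$.

The ratio in the corollary equals $\log\|\varepsilon\|_q/\log\Pi_q$. By (i), the logarithms of $\|\varepsilon\|_q$ and $\|\varepsilon'\|_q$ differ by at most $(1+o(1))\log\Pi_q$. This gives identification when the ratio diverges. If the ratio is at most $K$ along a subsequence, then (ii) gives $\log\|\varepsilon'\|_q/\log\|\varepsilon\|_q\ge1+1/K-o(1)$ along it. ∎

*Proof of Theorem 6.1.* Let $Y_t=\min(e^{\mathcal E_t/\nu_t},x^*)$. Then $EY_t^{-1}\ge\nu_t/(\nu_t+1)$. For $1\le w<x^*$,

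$$
P(Y_t^\circ\le w)=\frac{\nu_t}{\nu_t+1}\cdot\frac{1-w^{-\nu_t-1}}{EY_t^{-1}}\le1-w^{-\nu_t-1}.
$$

For the same $w$, the definition of $x^*$ now gives

$$
P(LY_t^\circ>w)\ge w^{-\nu_t-1}E\min(L,w)^{\nu_t+1}\ge w^{d-\nu_t}\ge w^{-\nu_{t+1}}=P(Y_{t+1}>w).
$$

Thus $Y_{t+1}\preceq LY_t^\circ$. Theorem 4.2(i) provides a model with independent returns distributed as $Y_t\xi_t$. It is admissible, since $P(|\log\sigma_t|>y)\le e^{-y}$. The truncation changes some coordinate with probability at most $n(x^*)^{-\nu}$. For a constant $L$ and $d\le\nu$, we have $x^*=L^{(\nu+1)/(1+d)}$. ∎

*Proof of Theorem 6.2.* Put $\nu=1/\gamma$ and $\Psi=\log M$.

**Step 1 (the range of imitation).** Take $d=0$ in Theorem 6.1, and fix $\epsilon\in(0,1)$. We claim that $\log x^*\ge(1-\epsilon)\Psi(\nu)$ for large $\nu$. It suffices to show that

$$
E\min(L,e^y)^{\nu+1}\ge e^y,\qquad0\le y\le(1-\epsilon)\Psi(\nu).
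$$

Let $c_1=E\min(\log L,1)>0$. By Jensen's inequality, the left side is at least $\exp\{c_1\nu\min(y,1)\}$. This settles the case $y\le c_1\nu$.

For larger $y$, choose $\theta\le\nu$ with $(1-\epsilon)\Psi(\theta)=y$. Then $\theta\to\infty$ uniformly in $y$, and Assumption 3.3 gives $\Psi(2\theta)\le Cy$. The left side is at least

$$
E[L^\theta;L\le e^y]\ge M(\theta)-M(2\theta)e^{-\theta y}\ge e^{y/(1-\epsilon)}-1\ge e^y.
$$

**Step 2 (lower bound).** Consider the alternative with $\sigma_t\equiv1$, index $\gamma$ in the first half, and index $\gamma/2$ in the second. Its reciprocal index is nondecreasing, so Theorem 6.1 applies with $d=0$. The imitating model has $\gamma_t\equiv0$ and belongs to $H_0$. The total variation distance is at most $n\exp\{-(1-\epsilon)\nu\Psi(\nu)\}$. If $\limsup\Lambda<1$, this tends to zero for small $\epsilon$.

**Step 3 (upper bound).** Take $\epsilon$ with $(1+\epsilon)^2\le2$, and put $\nu'=(1+\epsilon)\nu$. Evaluate the events $\mathcal H_\nu$ and $\mathcal H_{\nu'}$ on intervals within each half of the sample. The longer intervals have logarithmic length

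$$
(1+o(1))(1+\epsilon)^{3+2a}\,\nu\Psi(\nu).
$$

If $\liminf\Lambda>1$, they fit for small $\epsilon$. Reject when $\mathcal H_\nu$ holds in one half and $\mathcal H_{\nu'}$ fails in the other.

Under $H_1(\gamma)$, Lemma A.3 gives rejection with high probability, since $\gamma/2\le1/\{(1+\epsilon)\nu'\}$. Under $H_0$, let $\gamma_0$ be the common index. If $\gamma_0\ge1/\nu'$, then $\mathcal H_{\nu'}$ holds in both halves with high probability. Otherwise, $\mathcal H_\nu$ fails in both halves with high probability. In either case the test accepts. ∎

*Proof of Theorem 7.1.* Note that $c\sqrt{\log n}\le y_n=o(\log n)$. Hence $e^{cy_n}$ dominates every power of $\log n$, while $m=n^{1-o(1)}$.

**Step 1 (every block has an exceedance).** By Lemma A.1 and a union bound, with high probability every block satisfies

$$
\sum_{t\in I_i}P(R_t>x\mid\mathcal F_{t-1})\ge\frac{|I_i|}{C_0k^2}\,(xk^{C_1})^{-1/\underline\gamma}\ge\log^2n.
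$$

The last inequality uses $\kappa_2>\kappa_1$. By Lemma A.2(ii), all the $\tau_i$ exist with high probability.

**Step 2 (exponential representation).** Call a date *bad* if $V_t>x$. If $\tau_i$ exists and is not bad, put $\mathcal E_i=\log(R_{\tau_i}/x)/\gamma(\tau_i/n)$. Otherwise, let $\mathcal E_i$ be a fresh standard exponential variable.

The event that $t\in I_i$ is not bad and has no earlier exceedance in its block belongs to $\mathcal F_{t-1}$. On this event $x/V_t\ge1$, so

$$
P(R_t>xe^{\gamma(t/n)z}\mid\mathcal F_{t-1})=e^{-z}P(R_t>x\mid\mathcal F_{t-1}),\qquad z\ge0.
$$

Summing over $t\in I_i$ shows that $\mathcal E_i$ is standard exponential given everything before the block. The $\mathcal E_i$ are therefore i.i.d., and $\max_i\mathcal E_i\le2\log n$ with high probability.

Write $Z_i=\gamma(i/m)\mathcal E_i+e_i$. With high probability, $|e_i|\le Ck\,m^{-\min(\beta,1)}$ whenever $\tau_i$ is not bad, and $|e_i|\le k$ otherwise.

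**Step 3 (upper bound).** At a bad date, $S_t>x/(eC_0)$. By Proposition 4.1 and (7.1), this event has probability at most $n^{-r-c}$, for some $c\in(0,r)$. The $S_t$ are independent along each residue class modulo $k$, and a group spans $n^{2r+o(1)}$ dates. By Chernoff's bound, with high probability no group contains more than $kn^{r-c/2}$ bad dates. Since $\min(\beta,1)>r$, the average of $|e_i|$ over a group is $o(m^{-r})$, uniformly over groups.

Rescale the design points of a group to $z_i\in[0,1]$. The normalized Gram matrix converges to a nonsingular Hilbert matrix. Hence the least squares fit to any vector $(v_i)$ has supremum norm at most a constant times the largest absolute group average of $v_iz_i^j$, over $0\le j<\lceil\beta\rceil$.

Apply this bound to the three parts of $Z_i$ that remain after subtracting a Taylor polynomial of $\gamma$. The Taylor remainder is $O(m^{(2r-1)\beta})=O(m^{-r})$. The terms $e_i$ contribute $o(m^{-r})$. By Bernstein's inequality and a union bound, the terms $\gamma(i/m)(\mathcal E_i-1)$ contribute $O(m^{-r}\sqrt{\log n})$ with high probability. The total is $o(\delta_n(\kappa))$, because $\kappa_2<\kappa$.

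**Step 4 (two models).** Now let $\kappa<1$. Choose $\kappa_1\in(\kappa,1)$ and $\gamma_*\in(\underline\gamma,\bar\gamma)$ with $\kappa_1/\gamma_*>\kappa/\underline\gamma$. Put $x=e^{\kappa_1y_n}$, $\delta=\delta_n(\kappa)$ and $h=K\delta^{1/\beta}$. Let $\psi$ be smooth, with values in $[0,1]$, support in $[-1,1]$, and $\psi(0)=1$. For $K$ large, the two paths

$$
\gamma(u)\equiv\gamma_*\qquad\text{and}\qquad\gamma(u)=\gamma_*-2\delta\,\psi\{(u-u_0)/h\}
$$

lie in the Hölder class for all large $n$.

For either path, write $\gamma_t=\gamma(t/n)$. Take $\varepsilon_t=\xi_te^{\gamma_t\mathcal E_t}$ with $\xi_t$ uniform on $(-1,1)$. These innovations are unimodal and meet the conditions of $\mathcal P_n$, with $c_t=\gamma_t/\{2(1+\gamma_t)\}$.

Put $d_t=1-\gamma_t/\gamma_*=O(\delta)$. Let $J_t$ be exponential with mean $\gamma_*$ with probability $d_t$, and zero otherwise. Comparing Laplace transforms gives the Gaver–Lewis identity

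$$
J_t+\gamma_t\mathcal E\overset d=\gamma_*\mathcal E.\tag{A.5}
$$

Let $Y$ be given by (4.4) with $\iota=1$, and put $Y_t=\min(Ye^{J_t},x)$. By (7.1), $P(Y>x)/\delta\to\infty$.

Restricting to $J_t=0$ shows that $P(Y_t^\circ>w)\ge(1-d_t)\phi(w)$ for all $w<x$. For $1\le w<x$ and large $n$, (A.4) then gives

$$
P(LY_t^\circ>w)\ge2(1-d_t)P(Y>w)\ge P(Y>w)+d_{t+1}\ge P(Y_{t+1}>w).
$$

Thus Theorem 4.2(i) applies. For each path, it yields a model with independent returns distributed as $\xi_te^{T_t}$, where $T_t=\log Y_t+\gamma_t\mathcal E_t$. Both models lie in $\mathcal P_n$, since $Y_t\ge1$ and $P(Y_t>w)\le2P(Y>w)\le1/w$ for $w\ge1$.

**Step 5 (lower bound).** The truncation of $Y_t$ does not affect the law of $T_t$ below $\log x$. By (A.5), that part of the law is the same in the two models. The remaining mass is also the same, and it equals

$$
p=P(Ye^{\gamma_*\mathcal E}\ge x)\le x^{-1/\gamma_*}EY^{1/\gamma_*}\le Cx^{-1/\gamma_*}.
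$$

Since $Y_t\le x$, the excess of $T_t$ over $\log x$ is exactly exponential, with mean $\gamma_t$. The Kullback–Leibler divergence at date $t$ is therefore at most $Cp\delta^2$, and it vanishes outside $O(nh)$ dates. Multiplication by the independent $\xi_t$ cannot increase it. The total divergence is at most

$$
Cn\,\delta^{2+1/\beta}x^{-1/\gamma_*}=C\exp\{(\kappa/\underline\gamma-\kappa_1/\gamma_*)\,y_n\}\to0.
$$

The two values of $\gamma(u_0)$ differ by $2\delta$. By Pinsker's inequality, every estimator errs by at least $\delta$ with probability at least $\frac12-o(1)$ under one of the two models. ∎
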